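# Score-Free Multi-Source Transfer Learning of Sparse Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian (2026a) showed how to transfer the index of a sparse single-index model when each source domain releases only one vector. The error bounds of that method contain the error of an estimated Stein score in every domain, including the small target domain. We remove these terms. Our covariates have an unknown sub-Gaussian law with bounded Fisher information, and the unknown links need not be monotone or continuous. Given any vector within a constant distance of the index, one pass over the data estimates their difference at the ideal thresholding risk, without a score. With $n$ observations per source, $n_0$ target observations, sparsity $s$ and $\ell_1$ contrast $h$, the squared error is of order $s\ln d/n+\min\{h^2,\ h\sqrt{\ln d/n_0},\ s\ln d/n_0\}$. This is minimax optimal for a fixed number of sources. The target step runs in nearly linear time. A source needs either a score estimate of constant accuracy or, at exponential computational cost, no score at all.

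*Keywords:* transfer learning, source-data-free, Fisher information, pairwise differences, minimax rate

## 1 Introduction

Transfer learning for sparse regression is well understood when the link is known. Bastani (2021) corrects a source estimate by a penalized fit on the target. Li, Cai and Li (2022) obtain minimax rates for several sources with small contrasts, and Tian and Feng (2023) treat generalized linear models. Lin et al. (2024) only require a linear combination of the sources to be near the target. Recent work studies transfer from summary statistics (Wang and Lin, 2026) and the cost of adapting to source quality (Chakraborty and Maity, 2026).

In the single-index model (SIM) the link is unknown. Stein's identity recovers the index from the score of the covariates (Stoker, 1986; Härdle and Stoker, 1989). It gives sparse rates when the score is known (Yang, Balasubramanian and Liu, 2017). Otherwise an estimate is plugged in (Tian, 2026a,b).

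Other methods avoid the score by restricting the link or the design. Hristache, Juditsky and Spokoiny (2001) use a twice differentiable link in fixed dimension. Cui, Guo and Zhang (2024) reach high dimension with a twice differentiable link, a minimum signal condition and a nonconvex criterion. Dai et al. (2022) assume monotonicity. Lanteri, Maggioni and Vigogna (2022) assume coarse monotonicity and a linear conditional mean. The prediction bounds of Alquier and Biau (2013) contain a nonparametric term. Jones-McCormick, Jagannath and Sen (2025) study transfer as a warm start for gradient descent in a SIM.

The work closest to ours is Tian (2026a), where links and covariate laws differ across domains and raw source data are unavailable. Theorem 1 there bounds the squared error of a simple average estimator (SAE) by a quantity of order

$$
s\Big\{\frac{\ln n}{n}+\phi(n)^2\Big\}+\sqrt{s}\,h\Big\{\sqrt{\frac{\ln n_0}{n_0}}+\phi(n_0)\Big\}. \tag{1}
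$$

Here $\phi$ is the score estimation error and $h$ is the $\ell_1$ norm of the average contrast. Theorem 2 there gives a related bound for a convex combination of the sources.

Two limitations remain. First, $\phi$ is the error of a $d$-dimensional nonparametric estimator, and Section 7.3 of that paper identifies it as the main obstacle in high dimension. Second, even with known scores, (1) has an extra factor $\sqrt s$, and the theory assumes $d=o(n_0^2)$ and $s^2\ln n_0=o(n_0)$.

Under the conditions of Section 4.1, we replace (1) by

$$
\frac{s\ln d}{n}+\min\Big\{h^2,\ h\sqrt{\frac{\ln d}{n_0}}\Big\}, \tag{2}
$$

with no condition relating $n_0$ to $d$ or $s$. The reason is that bounded Fisher information makes the conditional moments of the covariates, given a projection, regular in that projection. Differencing observations with adjacent projections then removes the unknown conditional mean, with bias of the order of one over the sample size. Weighting these differences by an *antiderivative* of a rough link estimate, on one short window, gives a vector that points towards the index. No derivative of the link is needed.

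Several ingredients are borrowed. Differencing neighbours follows Yatchew (1997). Centring the covariates given the index is standard in semiparametric theory (Ma and Zhu, 2012). The ideal thresholding risk is that of Donoho and Johnstone (1994), and we iterate a contraction on fresh samples as in Balakrishnan, Wainwright and Yu (2017). To our knowledge, the weight and its contraction property for rough, non-monotone links are new.

**Notations.** The Euclidean norm is $\|\cdot\|$. We write $N(z)=z/\|z\|$ and $\mathrm{dist}(a,b)=\min(\|a-b\|,\|a+b\|)$. A vector is $s$-sparse if it has at most $s$ nonzero entries. The map $\mathrm{Top}_s$ keeps the $s$ entries largest in magnitude, and $\mathrm{ST}(\cdot,\tau)$ is coordinatewise soft thresholding. Norms of random variables are written $\|\cdot\|_{L^k}$, and Lebesgue norms on a set $I$ are written $\|\cdot\|_{L^k(I)}$. For an interval $I$, $\bar g_I$ is the average of $g$ over $I$, and $\mathrm{osc}_I(g)=\|g-\bar g_I\|_{L^2(I)}$.

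## 2 Preliminaries

### 2.1 The Model

Domain $0$ is the target and domains $1,\dots,K$ are the sources. The samples are independent across domains. Domain $i$ has $n_i$ i.i.d. observations from

$$
y^{(i)}=f_i(\alpha_i^\top x^{(i)})+\epsilon_i,\qquad \alpha_i\in\mathbb R^d,\quad \|\alpha_i\|=1,\quad d\ge2,
$$

where $f_i$ is measurable and $\epsilon_i$ is centred and independent of $x^{(i)}$. For $i\ge1$, the index $\alpha_i$ is $s_i$-sparse. Put $\delta_i=\alpha_i-\alpha_0$ and $\bar\delta=K^{-1}\sum_{i=1}^K\delta_i$. Each source sends one vector to the target.

Fix a failure level $\zeta\in(0,1/2]$ and let $\lambda_i=\sqrt{\ln(d/\zeta)/n_i}$. We drop the label $i$ when discussing one domain.

### 2.2 Stein's Score

If $x$ has density $p$, its score is $S=-\nabla p(x)/p(x)$. For smooth links, Stein's identity reads $\mathbb E(yS)=\mathbb E\{f'(\alpha^\top x)\}\alpha$. We use $S$ in assumptions and proofs. The target estimators never evaluate or estimate it.

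## 3 Methodology

Sections 3.1 and 3.2 describe a refinement procedure for one domain. Sections 3.3 and 3.4 apply it to the sources and the target. The constant $M$ comes from Section 4.1, and the tuning constants $p_0,\ell,\eta,\rho,C_\tau,q,q',r'$ are fixed in the Supplement.

Responses are first replaced by $\tilde y=\mathrm{clip}(y/B)$, where $B=4M^4$ and $\mathrm{clip}$ is the projection onto $[-1,1]$.

### 3.1 The Pilot Fit

Let $\mathcal G_q$ consist of the functions into $[-1,1]$ that are constant on each cell $[k/q,(k+1)/q)$, $k\in\mathbb Z$, and vanish outside $[-q,q)$. Given a unit vector $b$, let $\hat g$ be the least squares fit of $\tilde y$ on $b^\top x$ over $\mathcal G_q$. Its values are cell means.

Let $\mathcal W$ be the set of windows $[k\ell/2,\,k\ell/2+\ell]$, $k\in\mathbb Z$, that meet $[-R,R]$, where $R=M^2/(8p_0)$. A window is *admissible* if it contains at least a fraction $5p_0\ell$ of the projections $b^\top x$. Choose an admissible window $I$ that maximizes $\mathrm{osc}_I(\hat g)$, and set

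$$
w(t)=-\mathbf 1_I(t)\int_{\min I}^{t}\big\{\hat g(\sigma)-\bar{\hat g}_I\big\}\,d\sigma .
$$

This weight is $2$-Lipschitz and vanishes at both ends of $I$. Since $\ell\le1$, we have $|w|\le1$.

### 3.2 The Refinement Procedure

Take a unit vector $\beta$ and a block of $m$ observations. Sort those with $\beta^\top x_l\in I$ by this projection. Pair the first with the second, the third with the fourth, and so on, leaving at most one unpaired. Define

$$
\widehat G(\beta)=\frac1m\sum_{\text{pairs }(l,l')}\big\{w(\beta^\top x_l)\tilde y_l-w(\beta^\top x_{l'})\tilde y_{l'}\big\}(x_l-x_{l'}).
$$

**Algorithm 1.** The input is a sample of size $n$, a unit vector $b$, and $1$-Lipschitz maps $D_\tau:\mathbb R^d\to\mathbb R^d$. Let $\lambda=\sqrt{\ln(d/\zeta)/n}$.

1. Compute $I$ and $w$ from $b$ and the first $\lfloor n/2\rfloor$ observations.
2. Let $J=\lceil\ln n/\ln(1/\rho)\rceil$. From the remaining observations, take disjoint blocks of sizes $m_j=\lfloor n/(4j^2)\rfloor$, $1\le j\le J$.
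3. Set $\beta_J=b$ and $\tau_j=C_\tau j^2\lambda$. For $j=J,\dots,1$, use block $j$ to compute
$$\beta_{j-1}=N\big[D_{\tau_j}\{\beta_j+\eta\widehat G(\beta_j)\}\big].$$
4. Return $\beta_0$, or $b$ if some step is undefined.

For an *anchor* $a\ne0$, let $\mathrm{Refine}(a)$ be the output with $b=N(a)$ and $D_\tau(z)=a+\mathrm{ST}(z-a,\tau)$. It takes $O(nd+n\ln n)$ operations.

For a finite set $\mathcal N$ of unit vectors, let $\mathrm{Search}(\mathcal N)$ be the vector $b$ in a minimizer of $\sum_l\{\tilde y_l-g(b^\top x_l)\}^2$ over $(b,g)\in\mathcal N\times\mathcal G_{q'}$.

### 3.3 Estimates of Source Parameters

Source $i$ computes an anchor $a_i$ from half of its sample, in one of two ways.

* **(A) Score-free start.** Set $a_i=\mathrm{Search}(\mathcal N)$, where $\mathcal N$ is an $r'$-net within the set of $s_i$-sparse unit vectors and $|\mathcal N|\le(3d/r')^{s_i}$.
* **(B) Stein start.** Set $a_i=N\{\mathrm{Top}_{s_i}(z)\}$, where $z$ is the sample mean of $\tilde y\,\widehat S(x)$ and $\widehat S$ is a score estimate fitted on separate data.

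It then sends $\hat\alpha_i=\mathrm{Refine}(a_i)$, computed on the other half.

### 3.4 Estimates of the Target Parameter

The *refined average estimator* is computed on the target sample as
$$\hat\alpha_0^{\rm rae}=\mathrm{Refine}\Big(\frac1K\sum_{i=1}^K\hat\alpha_i\Big).$$

When some sources may be unrelated to the target, we use the *refined combination estimator* $\hat\alpha_0^{\rm rce}$. Let $\mathcal V=\mathrm{span}(\hat\alpha_1,\dots,\hat\alpha_K)$. Compute $b=\mathrm{Search}(\{\hat\alpha_1,\dots,\hat\alpha_K\})$ on half of the target sample. On the other half, run Algorithm 1 with

$$
D_\tau(z)=\operatorname*{argmin}_{z'}\Big\{\tfrac12\|z'-z\|^2+\tau\min_{v\in\mathcal V}\|z'-v\|_1\Big\}.
$$

This is the proximal map of a convex function, so it is $1$-Lipschitz.

## 4 Theoretical Analysis

We state the assumptions, analyze the refinement procedure, apply it to the sources and the target, and finish with lower bounds. All proofs are in the Supplement.

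### 4.1 Fundamental Assumptions

Fix $M\ge2$ and a function $L:(0,1)\to[1,\infty)$. The following conditions hold in every domain.

**Assumption 1.** The density of $x$ satisfies $\sqrt p\in H^1(\mathbb R^d)$. For every unit vector $v$,
$$\mathbb E(v^\top S)^2\le M^2,\qquad \mathbb E\exp\{(v^\top x)^2/M^2\}\le2.$$

**Assumption 2.** We have $\mathbb Ey^4\le M^4$. For some unknown $\psi\in C^1(\mathbb R)$ with $|\psi|,|\psi'|\le1$,
$$\mathbb E\big[y\{\psi(\alpha^\top x)\,\alpha^\top S-\psi'(\alpha^\top x)\}\big]\ge1/M.$$

**Assumption 3.** For each $\varepsilon\in(0,1)$, some $L(\varepsilon)$-Lipschitz function $g$ satisfies
$$\mathbb P\{|f(\alpha^\top x)-g(\alpha^\top x)|>\varepsilon\}\le\varepsilon.$$

Assumption 1 allows dependent and non-elliptical covariates. For smooth links, Assumption 2 says that $\mathbb E\{(f'\psi)(\alpha^\top x)\}\ge1/M$. The signal condition of Tian (2026a) is the case $\psi\equiv1$. A general $\psi$ also admits links with zero average derivative, such as $t^2$ under a Gaussian design.

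Assumption 3 is only a uniformity requirement. By Lusin's theorem, *every* fixed measurable link satisfies it for some $L$. Proposition 2 shows that it cannot be dropped.

Theorems 1 and 2 of Tian (2026a) control the score coordinatewise, and they assume neither sub-Gaussian covariates nor Assumption 3. They assume a consistent score estimator instead, so the two sets of hypotheses are not nested. However, the target conditions of Proposition 6 in that paper, which include i.i.d. sub-Gaussian coordinates and a Lipschitz link, imply all three assumptions.

Below, $C$ and $c$ are positive constants that depend only on $M$. The positive constants $r,r',\phi_*,n_*$ depend only on $M$ and $L$.

### 4.2 Properties of the Refinement Procedure

**Theorem 1.** Let $a$ be a fixed vector with $\|a-\alpha\|\le r$, and let $n\ge n_*\ln(1/\zeta)$. With probability at least $1-\zeta$,
$$
\|\mathrm{Refine}(a)-\alpha\|^2\le C\sum_{k=1}^d\min\Big\{[a-\alpha]_k^2,\ \frac{\ln(d/\zeta)}{n}\Big\}.
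$$

**Remark 1.** This is the bound that soft thresholding gives from a direct observation of $\alpha$ with Gaussian noise of covariance $I_d/n$. There is no additional term for the link or the design. Roughness of the link affects $r$ and $n_*$, but not $C$.

### 4.3 Properties of the Source Estimators

Whenever start (B) is used, we require three further conditions:

* Assumption 2 holds in that domain with $\psi\equiv1$.
* For all $k$, $\mathbb E\exp([\widehat S(x)]_k^2/M^2)\le2$.
* For all $2s_i$-sparse unit vectors $v$, $\|v^\top\{\widehat S(x)-S\}\|_{L^2}\le\phi_*$.

The last condition does not require consistency. It holds eventually whenever the first term of (1) tends to zero.

**Proposition 1.** If $n_i\ge n_*s_i\ln(d/\zeta)$, then with either start, with probability at least $1-2\zeta$,
$$\mathrm{dist}(\hat\alpha_i,\alpha_i)\le C\sqrt{s_i}\,\lambda_i.$$
With start (B), the same bound holds for $\|\hat\alpha_i-\alpha_i\|$.

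### 4.4 Properties of the Refined Average Estimator

**Theorem 2.** Suppose that $\|\bar\delta\|\le r/2$, $n_0\ge n_*\ln(1/\zeta)$, and $n_i\ge n_*s_i\ln(d/\zeta)$ for $i\ge1$. If the sources use start (B), then with probability at least $1-(2K+1)\zeta$,

$$
\|\hat\alpha_0^{\rm rae}-\alpha_0\|^2\le C\Big(\frac1K\sum_{i=1}^K\sqrt{s_i}\lambda_i\Big)^2+C\min\big\{\|\bar\delta\|^2,\ \lambda_0\|\bar\delta\|_1,\ \lambda_0^2\|\bar\delta\|_0\big\}. \tag{3}
$$

With start (A), suppose also that $\max_i\|\delta_i\|\le1/4$, and choose the signs before averaging so that $\hat\alpha_i^\top\hat\alpha_1\ge0$. Then (3) holds for $\mathrm{dist}(\hat\alpha_0^{\rm rae},\alpha_0)^2$.

**Remark 2.** Bound (3) implies (2). It improves (1) by a factor $\sqrt s$ in the contrast term even when $\phi=0$. If $\phi(n)=n^{-1/4}$, for example, it replaces $sn^{-1/2}+\sqrt s\,hn_0^{-1/4}$ by $sn^{-1}+hn_0^{-1/2}$, up to logarithms. It also improves Theorem 2 of Tian (2026a). That theorem assumes comparable contrasts, and its first term is already of order at least (1).

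If $\alpha_0$ is $s_0$-sparse, an $\ell_1$ bound follows from
$$\|\mathrm{Top}_{s_0}(\hat\alpha_0^{\rm rae})-\alpha_0\|_1\le2\sqrt{2s_0}\,\|\hat\alpha_0^{\rm rae}-\alpha_0\|.$$

**Remark 3.** A sharper analysis of the SAE with its theoretical threshold would not give (3). On the event of Tian's Theorem 1, the noise in the estimated contrast is at most half of that threshold. For sources that are informative in Tian's sense, $\|\bar\delta\|_\infty$ is of smaller order than the threshold. The correction is then zero, and the SAE equals the normalized source average.

### 4.5 Properties of the Refined Combination Estimator

For $\pi\in\mathbb R^K$, let $\delta_\pi=\sum_i\pi_i\alpha_i-\alpha_0$.

**Theorem 3.** Let the sources be as in Proposition 1, with either start. Suppose that $\min_{i\ge1}\mathrm{dist}(\alpha_i,\alpha_0)\le r'/2$ and $n_0\ge n_*\{K+\ln(1/\zeta)\}\ln^4(en_0)$. With probability at least $1-(2K+1)\zeta$,

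$$
\mathrm{dist}(\hat\alpha_0^{\rm rce},\alpha_0)^2\le C\inf_{\pi\in\mathbb R^K}\Big[\Big(\sum_i|\pi_i|\sqrt{s_i}\lambda_i\Big)^2+\min\{\|\delta_\pi\|^2,\lambda_0\|\delta_\pi\|_1\}\Big]+C\,\frac{K+\ln(1/\zeta)}{n_0}.
$$

**Remark 4.** All but one of the source indices may be far from the target. Unlike the selection procedure in Proposition 5 of Tian (2026a), the estimator needs neither the number of informative sources nor a gap between them and the others.

### 4.6 Lower Bounds

Let $\mathcal P(s,h)$ be the class of models satisfying Assumptions 1–3 in which all indices are $s$-sparse, $\|\delta_i\|_1\le h$ and $\|\delta_i\|\le r/2$. The next result adapts the lower bound of Li, Cai and Li (2022) to unit vectors.

**Theorem 4.** Let $n_1=\dots=n_K=n\ge\max(n_0,s\ln d)$ and $2\le s\le\sqrt d$, with $d$ larger than an absolute constant. For every estimator $\hat\alpha$, even one that uses all raw data, there is a model in $\mathcal P(s,h)$ under which, with probability at least $1/2$,

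$$
\mathrm{dist}(\hat\alpha,\alpha_0)^2\ge c\Big[\frac{s\ln d}{Kn}+\min\Big\{h^2,\ h\sqrt{\frac{\ln d}{n_0}},\ \frac{s\ln d}{n_0},\ r^2\Big\}\Big].
$$

Each $\delta_i$ is $2s$-sparse. So for fixed $K$ and $\zeta$, Theorem 2 applied to any one source matches this bound, under its sample size conditions.

**Proposition 2.** There is an absolute constant $M$ with the following property. Fix $d\ge2$, $n_0\ge1$, $\vartheta\in(0,\pi/4]$ and an estimator $\hat\alpha$ based on the target sample. There is a model satisfying Assumptions 1 and 2, with $\psi\equiv1$, a bounded $C^\infty$ link and $\alpha_0\in\{e_1\cos\vartheta\pm e_2\sin\vartheta\}$, such that
$$\mathbb P\{\mathrm{dist}(\hat\alpha,\alpha_0)\ge\sin\vartheta\}\ge1/3.$$

Thus, without a common $L$ in Assumption 3, no amount of target data improves the worst-case order of error of a known source index $e_1$.

## 5 Discussions

### 5.1 On the Role of the Score

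Under Assumptions 1–3, and for fixed $K$, knowing the covariate laws does not change the minimax rate. Start (A) uses no score, and the lower bound holds for a known Gaussian design. A score estimate is useful computationally, because it avoids the search in (A), which is exponential in $s_i$. On the target domain, the source messages serve that purpose.

### 5.2 Limitations

For growing $K$, the source terms of Theorems 2 and 4 differ by a factor $K$. We do not know whether one vector per source can close this gap for rough links. Our constants are conservative, and the tuning depends on $M$ and $L$. We have not studied data-driven tuning or numerical performance.

## Supplement: Proofs

Assumption 1 implies that $p\in W^{1,1}(\mathbb R^d)$ and $\|v^\top x\|_{L^2}\le M\|v\|$. The assumptions are preserved when $(\alpha,f,\psi)$ is replaced by $(-\alpha,f(-\cdot),-\psi(-\cdot))$. Hence results that use only Assumptions 1–3 apply to either sign of $\alpha$. We enlarge $n_*$ finitely many times without comment.

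### S.1 Clipping and Identification

Let $F(t)=\mathbb E\,\mathrm{clip}\{(f(t)+\epsilon)/B\}$. Then $|F|\le1$ and $\mathbb E(\tilde y\mid x)=F(\alpha^\top x)$. Applying the same transformation to $g$ in Assumption 3 gives an $L(\varepsilon)$-Lipschitz function $g_\varepsilon$ with

$$
|g_\varepsilon|\le1,\qquad\mathbb E|F-g_\varepsilon|(\alpha^\top x)\le3\varepsilon. \tag{4}
$$

Put $H_v=\psi(\alpha^\top x)v^\top S-(v^\top\alpha)\psi'(\alpha^\top x)$. For unit $v$, we have $\|H_v\|_{L^2}\le2M$. Since $\|y-B\tilde y\|_{L^2}\le M^2/B$,

$$
\tilde\mu:=\mathbb E\{F(\alpha^\top x)H_\alpha\}\ge\frac1B\Big(\frac1M-\frac{2M^3}{B}\Big)=\frac1{8M^5}=:\mu_*. \tag{5}
$$

**Lemma 1.** For all $v$, $\mathbb E\{F(\alpha^\top x)H_v\}=\tilde\mu\,v^\top\alpha$. For unit $\beta$ and bounded measurable $g$,
$$\mathrm{dist}(\beta,\alpha)\le(3M/\mu_*)\,\|F(\alpha^\top x)-g(\beta^\top x)\|_{L^2}.$$

*Proof.* We have $H_vp=-\partial_v\{\psi(\alpha^\top x)p\}$. Integrating along lines parallel to $v$ gives $\mathbb E\{g(\beta^\top x)H_v\}=0$ whenever $v\perp\beta$. The case $(g,\beta)=(F,\alpha)$ and linearity in $v$ prove the first claim.

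For the second, choose a unit $v\perp\beta$ with $v^\top\alpha=\{1-(\alpha^\top\beta)^2\}^{1/2}\ge\mathrm{dist}(\beta,\alpha)/\sqrt2$. Then $\tilde\mu\,v^\top\alpha=\mathbb E[\{F(\alpha^\top x)-g(\beta^\top x)\}H_v]$, and Cauchy–Schwarz finishes the proof. ∎

### S.2 Conditional Moments

Fix a unit vector $\beta$. Write $x=T\beta+Z$ with $T=\beta^\top x$, and write the density as $p(t,z)$. Choose its version that is absolutely continuous in $t$ for almost every $z$.

If $\chi(Z)\in L^2$, then $A_\chi(t)=\int\chi(z)p(t,z)\,dz$ is absolutely continuous and vanishes at $\pm\infty$. Its derivative is $A_\chi'=-\int\chi\,(\beta^\top S)\,p\,dz$. For Borel sets $E$, Cauchy–Schwarz gives

$$
\int_E|A_\chi'|\le M\|\chi(Z)\mathbf 1_E(T)\|_{L^2},\qquad
\sup|A_\chi|\le M\|\chi(Z)\|_{L^2},\qquad
\int(A_\chi')^2\le M^2\sup A_{\chi^2}. \tag{6}
$$

In particular, the density $p_\beta=A_1$ of $T$ satisfies

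$$
p_\beta(t)\le\min(M,M^2/|t|),\quad \int|p_\beta'|\le M,\quad\int(p_\beta')^2\le M^3,\quad|p_\beta(t)-p_\beta(t')|\le M^{3/2}|t-t'|^{1/2}. \tag{7}
$$

The bound $M^2/|t|$ follows from (6), with $E$ a half-line, and Chebyshev's inequality.

The quantity $\iota=\int\min(p_\alpha,8p_0)$ is at most $16p_0t+M^2/t^2$ for every $t>0$. We can therefore fix $p_0=p_0(M)>0$ so that $\iota+M\sqrt\iota\le\mu_*/2$.

**Lemma 2.** Suppose that $p_\beta\ge p_0$ on an interval $I$. For a unit $v\perp\beta$, define
$$\bar z_v(t)=\mathbb E(v^\top Z\mid T=t),\qquad V_v(t)=p_\beta(t)\,\mathrm{Var}(v^\top Z\mid T=t).$$
There are constants $c_1,C_1>0$, depending only on $M$, such that on $I$,
$$
|\bar z_v|\le C_1,\qquad V_v\ge c_1,\qquad\mathbb E\big[e^{(v^\top Z)^2/(2M^2)}\mid T=t\big]\le C_1.
$$
Moreover, $\bar z_v$ and $V_v$ are absolutely continuous on $I$, with $\|\bar z_v'\|_{L^2(I)}\le C_1$ and $\|V_v'\|_{L^2(I)}\le C_1$.

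*Proof.* We have $\bar z_v=A_{v^\top z}/p_\beta$ and $V_v=A_{(v^\top z)^2}-A_{v^\top z}^2/p_\beta$. Apply (6) to $1$, $v^\top z$ and $(v^\top z)^2$, and apply its middle inequality to $e^{(v^\top z)^2/(2M^2)}$. With the quotient rule, this proves everything except $V_v\ge c_1$.

Let $\tilde p(t,\sigma)$ be the density of $(T,v^\top Z)$. Its score is the conditional expectation of $(\beta^\top S,v^\top S)$ given this pair. By Jensen's inequality, $\|\sqrt{\tilde p}\|_{H^1(\mathbb R^2)}\le C$. The Sobolev embedding $H^1(\mathbb R^2)\subset L^6(\mathbb R^2)$ then gives $\iint\tilde p^3\le C$. So for almost every $t$,

$$
\int\tilde p(t,\sigma)^2\,d\sigma\le2\iint\tilde p\,|\partial_t\tilde p|\le2M\Big(\iint\tilde p^3\Big)^{1/2}\le C'.
$$

Splitting $\int\tilde p(t,\sigma)\,d\sigma$ at $|\sigma-\bar z_v(t)|=\varrho$ gives $p_0\le(2\varrho C')^{1/2}+V_v(t)/\varrho^2$. With $\varrho=p_0^2/(8C')$, we obtain $V_v\ge\varrho^2p_0/2$ almost everywhere on $I$. Continuity extends this to all of $I$. ∎

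Now fix $\ell=\ell(M)\le1$ such that

$$
M^{3/2}\sqrt\ell\le p_0,\qquad C_1\sqrt\ell\le c_1/2. \tag{8}
$$

By (7), every $p_\beta$ varies by at most $p_0$ on any window.

**Lemma 3.** There are $\nu=\nu(M)>0$ and a window $I^*\in\mathcal W$ such that $p_\alpha\ge7p_0$ on $I^*$ and $\mathrm{osc}_{I^*}(F)\ge2\nu$.

*Proof.* By (5), $-\int F(\psi p_\alpha)'\ge\mu_*$. Let $\Phi=\psi\,(p_\alpha-8p_0)_+$. By (6), the derivative of $\psi p_\alpha-\Phi=\psi\min(p_\alpha,8p_0)$ has $L^1(\mathbb R)$ norm at most
$$\iota+M\,\mathbb P\{p_\alpha(\alpha^\top x)<8p_0\}^{1/2}\le\iota+M\sqrt\iota\le\mu_*/2.$$
Hence $|\int F\Phi'|\ge\mu_*/2$.

By (7), $\Phi$ vanishes outside $[-R,R]$. The tent functions $\chi_I$ of height one on the windows $I\in\mathcal W$ sum to one on $[-R,R]$. So some window $I^*$ satisfies
$$\Big|\int F(\Phi\chi_{I^*})'\Big|\ge\frac{\mu_*}{2|\mathcal W|}.$$
In particular, $p_\alpha>8p_0$ somewhere on $I^*$, and so $p_\alpha\ge7p_0$ throughout $I^*$.

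The function $(\Phi\chi_{I^*})'$ integrates to zero, and its $L^2(I^*)$ norm is at most $C$ by (7). The left side above is thus at most $C\,\mathrm{osc}_{I^*}(F)$. Finally, $|\mathcal W|$ depends only on $M$. ∎

### S.3 The Pilot Fit

**Lemma 4.** For each $\varepsilon\in(0,1)$ there are $q_\varepsilon,r_\varepsilon,n_\varepsilon$, depending only on $(M,L,\varepsilon)$, with the following property. Let $\mathcal N$ be a finite set of unit vectors containing some $\beta$ with $\mathrm{dist}(\beta,\alpha)\le r_\varepsilon$. From at least $n_\varepsilon\ln(|\mathcal N|/\zeta)$ observations, the least squares fit $(\hat b,\hat g)$ over $\mathcal N\times\mathcal G_{q_\varepsilon}$ satisfies
$$\|F(\alpha^\top x)-\hat g(\hat b^\top x)\|_{L^2}\le\varepsilon$$
with probability at least $1-\zeta/4$.

*Proof.* By the sign symmetry, assume $\|\beta-\alpha\|\le r_\varepsilon$. Write $q=q_\varepsilon$. Let $g\in\mathcal G_q$ agree with $g_{\varepsilon'}$ from (4) at the left end of each of its $2q^2$ cells. Then
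$$\tfrac12\|F(\alpha^\top x)-g(\beta^\top x)\|_{L^2}^2\le3\varepsilon'+L(\varepsilon')(Mr_\varepsilon+1/q)+M^2/q^2.$$
Choose $\varepsilon'$, and then $q$ and $r_\varepsilon$, so that the right side is at most $\varepsilon^2/4$.

For $b\in\mathcal N$ and each cell $E$, consider the sample means of $\mathbf 1_E(b^\top x)$ and $\tilde y\,\mathbf 1_E(b^\top x)$. By Hoeffding's inequality, with the stated probability, all $4q^2|\mathcal N|$ of them are within $\varepsilon^2/(24q^2)$ of their expectations.

On this event, the sample mean of $g(b^\top x)^2-2\tilde y\,g(b^\top x)$ is within $\varepsilon^2/4$ of its expectation, uniformly on $\mathcal N\times\mathcal G_q$. That expectation equals $\|F(\alpha^\top x)-g(b^\top x)\|_{L^2}^2$ minus a constant. So the minimizer has squared error at most $\varepsilon^2/2+2\varepsilon^2/4$. ∎

Let $\varepsilon_0=\varepsilon_0(M)\le\min(1,\nu\sqrt{p_0})$ be a positive constant. It is restricted once more in Lemma 6, in terms of $M$ only.

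**Lemma 5.** There is $q=q(M,L)$ such that the following holds for all sufficiently small $r_1=r_1(M,L)\le1/2$. Let $b$ be a unit vector with $\|b-\alpha\|\le r_1$, and let $n\ge n_*\ln(1/\zeta)$. With probability at least $1-\zeta/2$, Step 1 of Algorithm 1 is well defined and satisfies

$$
p_\beta\ge p_0\ \text{ on } I,\qquad\mathrm{osc}_I(\hat g)\ge\nu,\qquad\|F(\gamma^\top x)-\hat g(\beta^\top x)\|_{L^2}\le\varepsilon_0 \tag{9}
$$

for all vectors $\gamma$ and all unit vectors $\beta$ within $r_1$ of $\alpha$.

*Proof.* We begin with three continuity bounds. Let $\|\gamma-\alpha\|\le1/2$. By (7) and scaling, the density $p_\gamma$ of $\gamma^\top x$ has $\int|p_\gamma'|\le2M$.

Take a measurable $g$ with $|g|\le1$. Its moving average over a length $\varrho$ is $(2/\varrho)$-Lipschitz. Replacing $g$ by this average changes each of $\mathbb Eg(\gamma^\top x)$ and $\mathbb Eg(\alpha^\top x)$ by at most $2M\varrho$. Taking $\varrho=\|\gamma-\alpha\|^{1/2}$ gives

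$$
\int|p_\gamma-p_\alpha|\le6M\|\gamma-\alpha\|^{1/2}. \tag{10}
$$

Together with (4), this shows that for every $\varepsilon$,

$$
\tfrac12\|F(\gamma^\top x)-F(\alpha^\top x)\|_{L^2}^2\le6\varepsilon+12M\|\gamma-\alpha\|^{1/2}+L(\varepsilon)M\|\gamma-\alpha\|. \tag{11}
$$

For $g\in\mathcal G_q$, the values $g(\beta^\top x)$ and $g(b^\top x)$ differ only if $|(\beta-b)^\top x|>\varrho$ or $b^\top x$ is within $\varrho$ of one of $2q^2+1$ grid points. Taking $\varrho=\|\beta-b\|^{1/2}$ and using $p_b\le M$ gives

$$
\|g(\beta^\top x)-g(b^\top x)\|_{L^2}^2\le Cq^2\|\beta-b\|^{1/2}. \tag{12}
$$

Apply Lemma 4 with $\mathcal N=\{b\}$ and accuracy $\varepsilon_0/3$. This fixes $q$. For small $r_1$, bounds (11) and (12) and the triangle inequality give the third part of (9).

Shrink $r_1$ so that (10) is at most $p_0\ell$. With probability at least $1-\zeta/4$, every window frequency is within $p_0\ell$ of its expectation. Then $I^*$ from Lemma 3 is admissible. Also, every admissible window $I$ satisfies $\mathbb P(\beta^\top x\in I)\ge(5-1-2)p_0\ell$. Hence $p_\beta\ge2p_0$ somewhere on $I$, and $p_\beta\ge p_0$ throughout $I$.

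Finally, the third part of (9) with $\gamma=\beta=\alpha$ gives
$$\mathrm{osc}_I(\hat g)\ge\mathrm{osc}_{I^*}(\hat g)\ge2\nu-\varepsilon_0/\sqrt{p_0}\ge\nu.\qquad∎$$

### S.4 Contraction and Sampling Error

Condition on a pilot fit satisfying (9). For a unit vector $\beta$ with $\|\beta-\alpha\|\le r_1$, define
$$G(\beta)=\mathbb E\big[w(T)\,\tilde y\,\{x-\mathbb E(x\mid T)\}\big],\qquad T=\beta^\top x.$$
This vector is orthogonal to $\beta$.

**Lemma 6.** There are $\eta>0$ and $\rho\in(0,1)$, depending only on $M$, such that
$$\|\beta+\eta G(\beta)-\alpha\|\le\rho^2\|\beta-\alpha\|.$$

*Proof.* Write $\alpha=\beta\cos\theta+u\sin\theta$, where $u\perp\beta$ is a unit vector and $0\le\theta\le\pi/3$. Let $U=u^\top Z$.

*Step 1: an exact formula.* For a unit $v\perp\beta$, put
$$\Psi_v(t,z)=w(t)\{v^\top z-\bar z_v(t)\}p(t,z),$$
taken to be zero for $t\notin I$. Then $\int\Psi_v(t,z)\,dz=0$. Since $w$ vanishes at the ends of $I$, the function $\Psi_v$ is absolutely continuous in $t$. Its derivative is $\partial_t\Psi_v=Q_v\,p$, where

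$$
Q_v=\mathbf 1_I(T)\big[\{w'(T)-w(T)\beta^\top S\}\{v^\top Z-\bar z_v(T)\}-w(T)\bar z_v'(T)\big].
$$

Hölder's inequality gives $\|UQ_v\|_{L^{4/3}}\le C_2$ for some $C_2=C_2(M)\ge1$. Here we bound $U$ and $\mathbf 1_I(T)\{v^\top Z-\bar z_v(T)\}$ in $L^8$, and $\beta^\top S$ and $\mathbf 1_I(T)\bar z_v'(T)$ in $L^2$. These bounds come from Assumption 1, (7) and Lemma 2.

Let $\gamma_\sigma=\beta\cos\theta+\sigma u\sin\theta$ for $\sigma\in[0,1]$. Translating $t$ for each fixed $z$, and using $\int\Psi_v\,dz=0$, we get

$$
\begin{aligned}
v^\top G(\beta)&=\iint F(t\cos\theta+u^\top z\sin\theta)\,\Psi_v(t,z)\,dt\,dz\\
&=\iint F(t\cos\theta)\{\Psi_v(t-u^\top z\tan\theta,z)-\Psi_v(t,z)\}\,dt\,dz\\
&=-\tan\theta\int_0^1\mathbb E\{F(\gamma_\sigma^\top x)\,UQ_v\}\,d\sigma .
\end{aligned} \tag{13}
$$

The last line uses the fundamental theorem of calculus for $\Psi_v$ and translates $t$ back. Fubini's theorem applies because $UQ_v$ is integrable. It follows that $\|G(\beta)\|\le C_2\tan\theta$.

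*Step 2: positivity in the direction $u$.* We have $\|\gamma_\sigma-\alpha\|\le\sin\theta\le r_1$. Since $F$ and $\hat g$ are bounded by one, (9) gives $\|F(\gamma_\sigma^\top x)-\hat g(T)\|_{L^4}\le\sqrt{2\varepsilon_0}$. So replacing $F(\gamma_\sigma^\top x)$ by $\hat g(T)$ changes the expectation in (13) by at most $C_2\sqrt{2\varepsilon_0}$.

Let $g_0=\hat g-\bar{\hat g}_I$. Then $w'=-g_0$ on $I$ and $\sup|w|\le\sqrt\ell\,\mathrm{osc}_I(\hat g)$. Moreover, $\int u^\top z\,\Psi_u\,dz=wV_u$, and this function vanishes at the ends of $I$. By Lemma 2, (8) and (9),

$$
\begin{aligned}
-\mathbb E\{\hat g(T)UQ_u\}&=-\int_Ig_0\,(wV_u)'=\int_Ig_0^2V_u-\int_Ig_0\,wV_u'\\
&\ge(c_1-C_1\sqrt\ell)\,\mathrm{osc}_I(\hat g)^2\ge c_1\nu^2/2 .
\end{aligned}
$$

Put $\kappa=\min(1,c_1\nu^2/4)$, and require $C_2\sqrt{2\varepsilon_0}\le\kappa$. Neither $C_2$ nor $\kappa$ depends on $\varepsilon_0$. We conclude that $u^\top G(\beta)\ge\kappa\tan\theta$.

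*Step 3: contraction.* Take $\eta=\kappa/(2C_2^2)$. We have $\tan\theta\le2\sin\theta$ and $\sin\theta\tan\theta\ge2(1-\cos\theta)=\|\beta-\alpha\|^2$. Therefore

$$
\begin{aligned}
\|\beta+\eta G-\alpha\|^2&=\|\beta-\alpha\|^2-2\eta\sin\theta\;u^\top G+\eta^2\|G\|^2\\
&\le\|\beta-\alpha\|^2-\eta\kappa\sin\theta\tan\theta\le(1-\eta\kappa)\|\beta-\alpha\|^2 .
\end{aligned}
$$

Set $\rho=(1-\eta\kappa)^{1/4}$. ∎

**Lemma 7.** Let $\widehat G(\beta)$ be computed from $m$ fresh observations. For every fixed $v\in\mathbb R^d$ with $\|v\|\le1$ and every $t\ge1$,
$$\mathbb P\big\{|v^\top(\widehat G(\beta)-G(\beta))|>C\sqrt{t/m}\big\}\le4e^{-t}.$$

*Proof.* Let $Y_l=w(T_l)\tilde y_l$, so that $|Y_l|\le1$. For $T_l\in I$, write $v^\top x_l=k(T_l)+X_l$, where $k(T)=\mathbb E(v^\top x\mid T)$. Decompose $v$ along $\beta$ and $\beta^\perp$ and apply Lemma 2. This gives $\int_I|k'|\le C$. It also shows that, given $T_l$, the variable $X_l$ is centred with sub-Gaussian norm at most $C$. Now

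$$
m\,v^\top\widehat G=\sum_{\rm pairs}(Y_l-Y_{l'})\{k(T_l)-k(T_{l'})\}+\sum_{\rm pairs}(Y_l-Y_{l'})(X_l-X_{l'}).
$$

The pairs span disjoint subintervals of $I$. So the first sum is at most $2\int_I|k'|\le C$ in absolute value.

Condition on $T_1,\dots,T_m$. The pairs are then fixed, and the observations remain independent. The terms of the second sum are independent, and each is bounded in absolute value by $2(|X_l|+|X_{l'}|)$. They therefore have sub-Gaussian norm at most $C$.

Let $\Gamma(T_l)=\mathbb E(Y_lX_l\mid T_l)$ on $I$, and let $\Gamma=0$ elsewhere. The cross terms have conditional mean zero, so the term for $(l,l')$ has conditional mean $\Gamma(T_l)+\Gamma(T_{l'})$. Also $|\Gamma|\le C$, and at most one observation in $I$ is unpaired. Hence, with probability at least $1-2e^{-t}$, the second sum is within $C\sqrt{mt}$ of $\sum_{l=1}^m\Gamma(T_l)$.

The variables $\Gamma(T_l)$ are i.i.d. and bounded, with mean $v^\top G(\beta)$. Hoeffding's inequality finishes the proof. ∎

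Fix $r_1$ as in Lemma 5 with $r_1\le1-\rho^2$, and set $r=\rho(1-\rho)r_1/3$.

**Lemma 8.** Let $D$ be $1$-Lipschitz. Put $\xi=\eta\{\widehat G(\beta)-G(\beta)\}$ and $\Delta=\|D(\alpha+\xi)-\alpha\|$. If $\Delta\le3r$, then
$$\big\|N[D\{\beta+\eta\widehat G(\beta)\}]-\alpha\big\|\le\rho\|\beta-\alpha\|+\Delta/\rho\le r_1.$$

*Proof.* Let $z=D\{\beta+\eta\widehat G(\beta)\}$. By Lemma 6, $\|z-\alpha\|\le\rho^2\|\beta-\alpha\|+\Delta\le\rho r_1$. In particular, $\|z\|\ge\rho^2$. The identity
$$\|z-\alpha\|^2=(\|z\|-1)^2+\|z\|\,\|N(z)-\alpha\|^2$$
then gives $\|N(z)-\alpha\|\le\|z-\alpha\|/\rho$. ∎

### S.5 Proof of Theorem 1

We have $\|N(a)-\alpha\|\le2\|a-\alpha\|\le r_1$. So (9) holds with probability at least $1-\zeta/2$. The blocks fit in the sample because $\sum_jm_j\le n\pi^2/24<n/2$. For large $n_*$, they satisfy $m_j\ge n/(8j^2)$.

Let $\xi_j$ and $\Delta_j$ be the quantities of Lemma 8 at step $j$. Condition on the earlier steps, and suppose that $\|\beta_j-\alpha\|\le r_1$. Apply Lemma 7 to the $d$ coordinate vectors with $t=5j\ln(d/\zeta)$. For a suitable $C_\tau=C_\tau(M)\ge1$, we get $\|\xi_j\|_\infty\le\tau_j$, except with probability $4d(\zeta/d)^{5j}$. These probabilities sum to at most $\zeta/8$.

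For scalars with $|\xi|\le\tau$, the value $\mathrm{ST}(z+\xi,\tau)$ lies between $0$ and $z$, and it is within $2\tau$ of $z$. Writing $\mathcal R^2=\sum_k\min([a-\alpha]_k^2,\lambda^2)$, we obtain
$$\Delta_j\le\min\{\|a-\alpha\|,\ 2C_\tau j^2\mathcal R\}\le r.$$
Lemma 8 thus keeps the next iterate within $r_1$ of $\alpha$. By induction,

$$
\|\beta_0-\alpha\|\le\rho^J\|b-\alpha\|+\sum_{j=1}^J\rho^{j-2}\Delta_j. \tag{14}
$$

The sum is at most $C\mathcal R$. Since $\rho^J\le1/n\le\min(1,\lambda)$, the first term is at most $2\min(\|a-\alpha\|,\lambda)\le2\mathcal R$. ∎

### S.6 Proofs of Proposition 1 and Theorem 2

Let $q'$ and $r'$ be the constants $q_\varepsilon$ and $r_\varepsilon$ of Lemma 4 for $\varepsilon=\mu_*r/(3M)$. Suppose that $\mathcal N$ has an element within distance $r'$ of $\pm\alpha$, and that there are at least $n_\varepsilon\ln(|\mathcal N|/\zeta)$ observations. Lemmas 1 and 4 then give

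$$
\mathbb P\{\mathrm{dist}(\mathrm{Search}(\mathcal N),\alpha)\le r\}\ge1-\zeta/4. \tag{15}
$$

*Proof of Proposition 1.* For start (A), bound (15) gives $\mathrm{dist}(a,\alpha)\le r$.

For start (B), Lemma 1 with $\psi\equiv1$ gives $\mathbb E(\tilde yS)=\tilde\mu\alpha$. The coordinates of $\tilde y\widehat S$ are sub-Gaussian, so $\|z-\mathbb Ez\|_\infty\le C\lambda$ with probability at least $1-\zeta$. Let $A$ be the union of the supports of $\alpha$ and $\mathrm{Top}_s(z)$. The vector $\mathrm{Top}_s(z)$ is a best $s$-sparse approximation of $z_A$. Since $|A|\le2s$ and $|\tilde y|\le1$,
$$\|\mathrm{Top}_s(z)-\tilde\mu\alpha\|\le2\|(z-\tilde\mu\alpha)_A\|\le2\phi_*+C\sqrt s\,\lambda.$$
Normalizing multiplies this bound by at most $2/\mu_*$. With $\phi_*=\mu_*r/8$ and $n_*$ large, we get $\|a-\alpha\|\le r$.

In both cases, $a\mp\alpha$ is $2s$-sparse. Apply Theorem 1 to the second half of the sample, conditionally on the first. ∎

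*Proof of Theorem 2.* Condition on the source samples, on the event that all bounds of Proposition 1 hold. With start (B), the anchor $a=K^{-1}\sum_i\hat\alpha_i$ satisfies
$$a-\alpha_0=\bar\delta+e,\qquad\|e\|\le\frac CK\sum_i\sqrt{s_i}\lambda_i\le r/2.$$
Theorem 1 therefore applies. Moreover,
$$\sum_k\min([\bar\delta+e]_k^2,\lambda_0^2)\le2\|e\|^2+2\sum_k\min([\bar\delta]_k^2,\lambda_0^2).$$
The last sum is at most each of the three quantities in the minimum in (3).

With start (A), the correctly signed estimates lie within $1/2$ of $\alpha_0$, so their pairwise inner products are positive. The alignment thus recovers them up to one common sign. The same argument then applies to $\alpha_0$ or to $-\alpha_0$. ∎

### S.7 Proof of Theorem 3

Condition on the source samples as above. Some $\hat\alpha_i$ is within $r'$ of $\pm\alpha_0$. By (15), except with probability $\zeta/4$, the start $b\in\mathcal V$ is within $r$ of $\pm\alpha_0$. The claimed bound does not depend on this sign, so assume that $\|b-\alpha_0\|\le r$.

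Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and let $\mathrm{pen}(z)=\tau\min_{v\in\mathcal V}\|z-v\|_1$. Suppose that $\|\xi-\Pi\xi\|_\infty\le\tau$. Then $|(\xi-\Pi\xi)^\top z|\le\mathrm{pen}(z)$ for every $z$. The optimality condition for $\hat z=D_\tau(z+\xi)$ gives

$$
\|\hat z-z\|^2\le\xi^\top(\hat z-z)+\mathrm{pen}(z)-\mathrm{pen}(\hat z)\le\|\Pi\xi\|\,\|\hat z-z\|+2\,\mathrm{pen}(z).
$$

Since $D_\tau$ is $1$-Lipschitz, it follows that for every $z$,

$$
\|D_\tau(\alpha_0+\xi)-\alpha_0\|\le2\|z-\alpha_0\|+\|\Pi\xi\|+\sqrt{2\,\mathrm{pen}(z)}. \tag{16}
$$

At step $j$, apply Lemma 7 twice. First use the vectors $e_k-\Pi e_k$ with $t=5j\ln(d/\zeta)$. Then use a $1/2$-net of the unit sphere of $\mathcal V$, of size at most $5^K$, with $t=5j\{K+\ln(1/\zeta)\}$. With total failure probability at most $\zeta/4$ over all steps,
$$\|\xi_j-\Pi\xi_j\|_\infty\le\tau_j,\qquad\|\Pi\xi_j\|\le Cj^2\sqrt{\{K+\ln(1/\zeta)\}/n_0}\le r.$$
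The last inequality uses $J\le C\ln(en_0)$. Taking $z=b$ in (16) gives $\Delta_j\le3r$. So the induction of Section S.5 applies, and (14) holds.

For any $\pi$, Proposition 1 provides $v=\sum_i\pm\pi_i\hat\alpha_i\in\mathcal V$ with
$$\Big\|v-\sum_i\pi_i\alpha_i\Big\|\le E_\pi:=C\sum_i|\pi_i|\sqrt{s_i}\lambda_i.$$
Using (16) with $z=v$ and with $z=v-\delta_\pi$, we get
$$\Delta_j\le2E_\pi+\|\Pi\xi_j\|+\min\big\{2\|\delta_\pi\|,\ \sqrt{2\tau_j\|\delta_\pi\|_1}\big\}.$$
Insert this into (14) and use $\rho^J\le C/n_0$. The target failure probabilities sum to at most $\zeta/4+\zeta/2+\zeta/4$. ∎

### S.8 Proof of Theorem 4

Use standard Gaussian covariates and noise, and identity links. These satisfy Assumptions 1–3.

The sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) states the following. For $1\le k\le D/8$, there is a set of binary vectors of length $D$ and weight $k$, with pairwise Hamming distances at least $k/2$, whose log-cardinality is at least $(k/8)\ln\{1+D/(2k)\}$. For $D=d-1$ and $k\le s-1$, this is at least $k\ln d/32$.

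For $\omega$ in this set and $\varrho\le1/2$, put $\alpha^\omega=(\sqrt{1-\varrho^2},\ \varrho\,\omega/\sqrt k)$. These unit vectors are $s$-sparse and are separated by $\varrho/\sqrt2$ in $\mathrm{dist}$. The Kullback–Leibler divergence between two of them is at most $\varrho^2$ per observation.

Suppose that $m$ observations have a law depending on $\omega$, and that $m\varrho^2\le k\ln d/144$. For large $d$, Fano's inequality shows that every estimator has error at least $\varrho/\sqrt8$, with probability at least $1/2$, for some $\omega$. We use this in two ways.

First, let all $K+1$ indices equal $\alpha^\omega$. Take $k=s-1$ and $\varrho^2=k\ln d/\{144(Kn+n_0)\}$. This gives the first term.

Second, let all source indices equal $e_1$, and let $\alpha_0=\alpha^\omega$. With $\lambda=\sqrt{\ln d/n_0}$, take
$$k=\max\{1,\min(s-1,\lfloor h/\lambda\rfloor)\},\qquad\varrho=\tfrac1{12}\min(\sqrt k\,\lambda,\ h/\sqrt k,\ r).$$
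Then $\|\delta_i\|_1\le2\varrho\sqrt k\le h$ and $\|\delta_i\|\le2\varrho\le r/2$. Checking the cases $h<\lambda$, $\lambda\le h<s\lambda$ and $h\ge s\lambda$ gives $\varrho^2\ge c\min(h^2,h\lambda,s\lambda^2,r^2)$.

The larger of the two lower bounds is at least half of their sum. ∎

### S.9 Proof of Proposition 2

Take a unit-rate Poisson process on $\mathbb R$, and keep the points that have no other point within distance one. Let $\chi\not\equiv0$ be a smooth function supported in $(-1/2,1/2)$ with $|\chi|,|\chi'|\le1$. Define $W(t)=\sum_\sigma\chi(t-\sigma)$, summing over the kept points.

The process $W$ is stationary and smooth, with $|W|,|W'|\le1$. Values of $W'$ at points pairwise more than $3$ apart are independent. Also $\mathbb EW'(0)=0$ and $\varsigma^2:=\mathbb EW'(0)^2>0$.

Let $\alpha$ be either candidate index, let $k$ be large, and let $\varphi_d$ be the standard Gaussian density. Given $W$, use standard Gaussian noise and set
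$$f(t)=W'(kt),\qquad p(x)\propto\varphi_d(x)\exp\{-W(k\alpha^\top x)/k\}.$$
Then $e^{-2/k}\le p/\varphi_d\le e^{2/k}$ and $S=x+f(\alpha^\top x)\alpha$. So Assumption 1 and the moment condition hold with an absolute constant $M$. Furthermore,
$$\mathbb E(y\,\alpha^\top S\mid W)=\int\{tW'(kt)+W'(kt)^2\}\varphi_1(t)\,dt+O(1/k).$$
As a function of $W$, the integral has mean $\varsigma^2$ and variance $O(1/k)$. If $M\ge2/\varsigma^2$, Assumption 2 with $\psi\equiv1$ therefore holds with probability tending to one as $k\to\infty$.

Now consider the law of the sample, mixed over $W$. Replacing $p$ by $\varphi_d$ changes it by $O(n_0/k)$ in total variation. With probability tending to one, the points $k\alpha^\top x_l$ are pairwise more than $3$ apart. Given such covariates, the responses are i.i.d. copies of $W'(0)+\epsilon$. The mixtures for the two candidates thus converge in total variation to the same law.

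The two candidates are $2\sin\vartheta$ apart in $\mathrm{dist}$, so their events $\{\mathrm{dist}(\hat\alpha,\alpha)<\sin\vartheta\}$ are disjoint. One of these events has probability at most $1/2+o(1)$ under its own mixture. Hence, for large $k$, some realization of $W$ satisfies Assumption 2 and has failure probability at least $1/3$. ∎
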